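# Gradientless Descent with Optimal Tolerance to Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization, by comparisons alone, of an unknown monotone transform of $g+h$. Here $g$ is smooth and strongly convex, with condition number $Q$, on a hidden $k$-dimensional subspace of $\mathbb R^n$, and $|h|\le\delta$. Golovin et al. reach error $\epsilon$ with $\widetilde O(kQ\log(n)\log(1/\epsilon))$ evaluations, provided that $h$ is convex and $\epsilon\ge60\,\delta kQ$. We show that $\widetilde O(k\sqrt Q\log(1/\epsilon)+kQ)$ comparisons suffice for arbitrary bounded $h$ and every
$$\epsilon\ge\widetilde\Omega\big(\delta\min\{\sqrt{kQ},\,k\}\big).$$
Neither bound depends on $n$. Up to logarithmic factors, this error threshold is optimal among algorithms with polynomially many queries, even those that see the exact values of $g+h$. Monotone invariance therefore costs only logarithmic factors in robustness. The additive $kQ$ disappears when $\epsilon\ge\widetilde\Omega(\delta\sqrt k\,Q^{3/4})$.

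## 1 Introduction

We consider minimizing a function $f:\mathbb R^n\to\mathbb R$ when a query reveals only whether $f(x)\le f(x')$. An algorithm of this kind behaves identically on all increasing transforms of its objective. Two features are common in applications: the objective varies mainly along a few directions, and it is only approximately convex.

Golovin, Karro, Kochanski, Lee, Song and Zhang [GKK+19] treat these features together. Their objective is a monotone transform of $g+h$, where $g$ has latent dimension $k$ and condition number $Q$, and $h$ is convex with $|h|\le\delta$. Their Gradientless Descent (GLD) halves the optimality gap with $\widetilde O(kQ\log n)$ evaluations, as long as the gap exceeds $60\,\delta kQ$ [GKK+19, Theorems 1, 11 and 14].

Later work improved the rate for unperturbed objectives. Lobanov, Gasnikov and Krasnov [LGK24] and Richtárik and Mahran [RM26] gave accelerated comparison methods. Lobanov [Lob26] obtained $O(n\sqrt Q\log(1/\epsilon))$ comparisons, with a lower bound of order $n\sqrt Q$ for $Q\le n^2$. Bounded adversarial errors are allowed in the non-accelerated method of [LGK24, Theorem 3.3], whose worst-case error floor is of order $\delta nQ$. El Bakkali et al. [EBZS26] exploit latent dimension when seeking stationary points under random comparison errors.

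Much larger perturbations can be tolerated when the values of $g+h$ are visible. Belloni et al. [BLNR15] reach error $O(\delta n)$ by simulated annealing, and Risteski and Li [RL16] determine the threshold for Lipschitz functions. For smooth strongly convex functions on a ball, Pasechnyuk-Vilensky et al. [PPTG] reach error $O(\delta\sqrt{nQ})$. They also show that $\widetilde\Omega(\delta\min\{\sqrt{nQ},n\})$ is unavoidable with polynomially many queries. These algorithms use numerical differences of values, which an unknown monotone transform destroys.

### 1.1 Our contributions

We show that comparisons attain the same threshold as values, with $k$ in place of $n$ and with an accelerated rate.

**Theorem 1 (Informal restatement of Theorems 8, 9 and 11).** *Let $f$ be any monotone transform of $g+h$. Suppose $g$ is $\beta$-smooth with latent dimension $k$ and condition number $Q$, and $h$ is any measurable function with $|h|\le\delta$. Let $R$ bound the initial distance to a minimizer of $g$.*

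1. *If $\epsilon\ge\widetilde\Omega(\delta\min\{\sqrt{kQ},k\})$, an $\epsilon$-minimizer of $g$ can be found with high probability using $\widetilde O\big(k\sqrt Q\log(\beta R^2/\epsilon)+kQ\big)$ comparisons.*
2. *If $\epsilon\ge\widetilde\Omega(\delta\sqrt k\,Q^{3/4})$, then $\widetilde O\big(k\sqrt Q\log(\beta R^2/\epsilon)\big)$ comparisons suffice.*
3. *For $Q\ge36$, no algorithm using polynomially many exact values of $g+h$ improves the threshold in part 1 by more than logarithmic factors.*

Parts 1 and 2 are the new results. Part 3 has the same order as [PPTG, Theorem III.4]. We include a short proof because that theorem confines queries to a ball, whereas ours are unrestricted.

**Table 1.** Worst-case guarantees, omitting constants and secondary logarithmic factors. Here $M\approx\log(\beta R^2/\epsilon)$.

| Algorithm | Queries | Error floor | Monotone invariant | Uses latent dimension |
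|---|---|---|---|---|
| [BLNR15] | $n^{4.5}$ | $\delta n$ | No | No |
| [PPTG] | $n^2Q\beta R^2/\epsilon$ | $\delta\sqrt{nQ}$ | No | No |
| [LGK24, Thm. 3.3] | $nQM$ | $\delta nQ$ | Yes | No |
| [Lob26] | $n\sqrt QM$ | assumes $\delta=0$ | Yes | No |
| [GKK+19] | $kQM\log n$ | $\delta kQ$, convex $h$ | Yes | Yes |
| Theorem 9 | $k\sqrt QM$ | $\delta\sqrt kQ^{3/4}$ | Yes | Yes |
| Theorem 11 | $k\sqrt QM+kQ$ | $\delta\min\{\sqrt{kQ},k\}$ | Yes | Yes |

The proofs rest on one observation. The perturbation can reverse a comparison only when the two values nearly tie. After Gaussian integration by parts, the useful signal is also an integral over near ties. Signal and error then share a common unknown factor, and their ratio can be controlled even at sampling radii where $g$ is far from linear.

Several ingredients are borrowed. Our first algorithm couples two sequences through a segment search [AO17, NGGD21], as do related comparison methods [LGK24]. Acceleration with normalized gradients appears in [RM26, Lob26], and signed random directions appear in [SKM21]. Our second algorithm is a rank-based evolution strategy in the spirit of [HO01, WSG+14], run in a random embedding [WZH+13]. Its potential function follows the bandit algorithm of Lattimore and György [LG23]. Analyzing the logarithm of the optimality gap follows Lee and Valiant [LV16].

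## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm. Logarithms are natural unless a base is shown.

**Definition 2.** A function $f:\mathbb R^n\to\mathbb R$ is a *$(k,Q,\delta)$-objective* if $f=\varphi\circ(g+h)$, where:

- $\varphi$ is strictly increasing;
- $g(x)=g(Px)$ for an orthogonal projection $P$ of rank at most $k$;
- on the range of $P$, the function $g$ is $\alpha$-strongly convex and $\beta$-smooth, with $Q=\beta/\alpha$;
- $h$ is Borel measurable and $|h|\le\delta$.

The algorithm does not know $\varphi$, $P$ or $h$, and $h$ may depend on all $n$ coordinates. Put $F=g+h$, so that comparing $f$ is the same as comparing $F$. Let $x^*$ minimize $g$, and normalize $g(x^*)=0$. For vectors, write $|x|=\|Px\|$.

We are given $x_0$ with $|x_0-x^*|\le R$, an accuracy $0<\epsilon\le\beta R^2/4$, and a failure probability $0<p\le1/2$. Set
$$M=\Big\lceil\log_2\frac{\beta R^2}{2\epsilon}\Big\rceil,\qquad \ell=\log\frac{2kQM}{p}.$$
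In our upper bounds, $\widetilde O$ and $\widetilde\Omega$ hide only powers of $\ell$. A point with $g(x)\le\epsilon$ also satisfies $|x-x^*|\le\sqrt{2\epsilon/\alpha}$ and $F(x)\le\inf F+\epsilon+2\delta$.

**Definition 3.** A *stage* of radius $r$ and level $\Delta=\alpha r^2/2$ receives a point with $g\le\Delta$. It *succeeds* if it returns a point with $g\le\Delta/2$.

The input of a stage satisfies $|x-x^*|\le r$. Since $g(x_0)\le\beta R^2/2$, accuracy $\epsilon$ is reached after successful stages with
$$r_i=2^{-i/2}\sqrt Q\,R,\qquad \Delta_i=2^{-i}\beta R^2/2>\epsilon,\qquad 0\le i<M.\tag{1}$$

We use the following standard facts, in which $u$ is a standard Gaussian vector.

- *Poincaré inequality.* $\operatorname{Var}Y(u)\le\mathbb E\|\nabla Y(u)\|^2$.
- *Brascamp–Lieb inequality* [BL76]. Conditioned on a convex set of positive measure, $u$ has variance at most $1$ in every unit direction.
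- *Singular values* [DS01]. For $j\le d$, all singular values of a $j\times d$ standard Gaussian matrix are within $\sqrt j+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$.
- *Nets.* The unit sphere of $\mathbb R^j$ has a $\frac12$-net with at most $5^j$ points.

We also use the maximal forms of the Azuma and Bernstein martingale inequalities.

## 3 Analysis of Descent Steps

This section analyzes single steps of two kinds. The first uses an isotropic Gaussian and works down to error $\widetilde O(\delta\sqrt{kQ})$. The second adapts the covariance and works down to $\widetilde O(\delta k)$. Proofs are in Appendix A.

### 3.1 Near Ties

**Lemma 4.** *Let $u,u'$ be independent standard Gaussian vectors and let $\tau>0$. Let $Y$ be a function and $V$ a vector field, both locally Lipschitz with derivatives of at most polynomial growth. Put $D=\langle u,V(u)\rangle-\operatorname{div}V(u)$.*

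1. *Let $t\in\mathbb R$, and let $\iota(u)\in\{0,1\}$ equal $1$ where $Y<t-\tau$ and $0$ where $Y>t+\tau$. For $\mathcal E=\{|Y(u)-t|\le\tau\}$,*
$$\Big|\mathbb E[\iota D]+\frac1{2\tau}\mathbb E\big[1_{\mathcal E}\langle\nabla Y,V\rangle\big]\Big|\le\mathbb E\big[1_{\mathcal E}|D|\big].$$
2. *Suppose $\Pr[u\in\mathcal H]\ge1/2$ and $Y(\mathcal H)$ is covered by $j$ intervals of length $\tau$. With probability at least $1/(4j)$, both $u,u'\in\mathcal H$ and $|Y(u)-Y(u')|\le\tau$.*
3. *If an event $\mathcal E$ has probability $q>0$ and $\Pi$ is an orthogonal projection of rank at most $j$, then $\mathbb E[\|\Pi u\|^2\mid\mathcal E]\le2j+4\log(1/q)$.*

### 3.2 Isotropic Sampling and Low Rank Structure

Define
$$\lambda=20+2\log Q,\qquad \Delta_*=10^4\,\delta\sqrt{Q\lambda(k+\lambda)}.$$
For a stage of radius $r$ and level $\Delta\ge\Delta_*$, set
$$\theta=\max\Big\{\frac1{2\sqrt Q},\frac{\Delta_*^2}{4\Delta^2}\Big\}\le\frac12,\qquad \rho=r\sqrt{\frac\theta{32Q}},\qquad \sigma=\frac\rho{3\sqrt{k+\lambda}},\qquad J=\Big\lceil\frac\lambda\theta\Big\rceil.\tag{2}$$
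In this subsection we rescale so that $r=\Delta=1$. Then $\alpha=2$ and $\beta=2Q$.

A *signed sample at $y$* is the vector $su$, where $u,u'\sim\mathcal N(0,I_n)$ are independent and
$$s=\begin{cases}-1&\text{if }f(y+\sigma u)\le f(y+\sigma u'),\\+1&\text{otherwise.}\end{cases}$$
Its mean $m(y)$ is a positive multiple of an approximate subgradient.

**Lemma 5.** *Let $|y-x^*|\le2$ and $G=\|\nabla g(y)\|$. Then $m(y)=\mu(\bar G+\xi)$, where $\bar G$ lies in the range of $P$,*
$$\mu\ge\frac1{12(G+\beta\rho)},\qquad\|\xi\|\le\frac1{32},\qquad\|\bar G-\nabla g(y)\|\le\beta\rho,$$
*and $\langle\bar G,y-x'\rangle\ge g(y)-g(x')-\beta\rho^2/2$ for every $x'$.*

The unknown factor $\mu$ prevents us from using $m(y)$ in a standard accelerated method. We handle it by choosing $y$ with a short search.

Given $x$ and $z$, let $y^{(j)}=z+(1-\theta)^j(x-z)$. If $f(y^{(J)})\le f(x)$, define $\operatorname{Seg}(x,z)=y^{(J)}$. Otherwise, bisection on $\{0,\dots,J\}$ finds an index $j$ with
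$$f(y^{(j-1)})\le f(x)<f(y^{(j)}),$$
and we define $\operatorname{Seg}(x,z)=y^{(j)}$. This takes $O(\log J)$ comparisons and needs no monotonicity along the segment.

**Lemma 6.** *Let $|x-x^*|,|z-x^*|\le2$ and $y=\operatorname{Seg}(x,z)$, and suppose $g(y)\ge1/4$. Then $\langle m(y),P(z-x^*)\rangle\ge0$, and at least one of the following holds.*

- **(a)** *Every $v$ with $|v-m(y)|\le1/48$ satisfies $F(y-\rho v)\le F(x)-\theta/16$.*
- **(b)** *$\langle m(y),P(z-x^*)\rangle\ge1/(7000\sqrt{Q\theta})$.*

### 3.3 Adapting the Sampling Distribution

The second step operates in dimension $d=16k+\lceil32\log(4/p)\rceil$, with parameters
$$\Lambda=C_0\log\frac{2dQ}p,\quad K=24\sqrt Q,\quad L=d\Lambda^{3/2},\quad B=d\Lambda^2,\quad\kappa=\frac1{2B},\quad\eta=\frac1{K\Lambda^2}.\tag{3}$$
Here $C_0$ is a sufficiently large absolute constant. In particular, $\Lambda$ exceeds any fixed constant needed below, and each fixed monomial in $d,K,\Lambda,1/p$ that we use is at most $e^{\Lambda/100}$.

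In this subsection $g$ and $F$ are functions on $\mathbb R^d$ satisfying
$$g\text{ is convex and }\tfrac{K^2}2\text{-smooth},\qquad \min g=g(v^*)=0,\qquad\|v^*\|\le\tfrac12,\qquad|F-g|\le\tfrac1{64B}.\tag{4}$$
A random embedding will reduce a stage to this situation.

A *state* is an invertible affine map $v\mapsto Wv+c$. An *adaptive step* draws independent $u,u',u''\sim\mathcal N(0,I_d)$ and queries their preimages $X,X',X''$ under this map. It then sets
$$\iota=1\{F(X)\le F(X'')\text{ and }F(X')\le F(X'')\},$$
$$A=\kappa\big((u-u')u^\top-I\big),\qquad w=(1+\kappa)u-\kappa(\|u\|^2-d)(u-u'),$$
$$W\leftarrow(I-\eta\iota A)W,\qquad c\leftarrow(I-\eta\iota A)c-\eta\iota w.\tag{5}$$
The new map is invertible almost surely.

The analysis follows $d+1$ *targets*, namely $v^*$ and the points $v^*+e_i/K$. Each target lies in the unit ball and has $g\le1/4$. With $W_0=(L/4)I$, the potential of a target $z$ is
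$$\Phi_z=\frac12\|Wz+c\|^2-\frac1\kappa\log|\det(WW_0^{-1})|.$$
Call a state *regular* if $\|W^{-1}\|\le\Lambda/L$ and $\|Wz+c\|\le L$ for every target $z$. The first condition keeps the sampling distribution narrow, which makes near ties frequent. The second keeps it wide enough in the direction of the optimum to overcome the perturbation.

**Lemma 7.** *For every regular state there are a number $q\ge1/(K\Lambda^2)$ and an event $\mathcal T$ of probability at least $1-e^{-\Lambda/10}$ such that one adaptive step has the following properties.*

- **(a)** *For each target $z$ there is a random variable $\Xi_z$ with $|\Xi_z|\le8B$ and $\mathbb E\,\Xi_z\ge Bq$. On $\mathcal T\cap\{g(X)>1\}$, the change in $\Phi_z$ is at most $-\eta\,\Xi_z$, and $Wz+c$ moves by at most $L$.*
- **(b)** *For each unit vector $v$ there is a random variable $\Upsilon_v$ with $\mathbb E\Upsilon_v\le4\Lambda q+3\eta$ and $|\Upsilon_v|\le3Z$, where $Z-1$ is chi-squared with two degrees of freedom. On $\mathcal T$, the change in $\log\|W^{-\top}v\|$ is at most $\eta\kappa\Upsilon_v$.*

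The same $q$ appears in both parts. Any widening of the distribution caused by the perturbation is therefore paid for by a proportional decrease of the potential.

### 3.4 Lower Bounds

The following bound uses the hidden-direction method of [RL16, PPTG].

**Theorem 8.** *Let $Q\ge36$ and $\delta>0$, and suppose $\vartheta^2:=2\log(8(N+1))/k\le1/12$. For every randomized algorithm making $N$ exact value queries, there is a $(k,Q,\delta)$-objective with $\varphi$ the identity and $\|x^*\|\le1$ on which, with probability at least $3/4$, the output $x$ satisfies*
$$g(x)-g(x^*)\ge\frac\delta{40}\min\Big\{\frac{\sqrt{Q/3}}\vartheta,\frac1{\vartheta^2}\Big\}.$$

For $N$ polynomial in $k$ and $Q$, the right side is $\widetilde\Omega(\delta\min\{\sqrt{kQ},k\})$.

## 4 Gradientless Algorithms

Each step from Section 3 gives an algorithm for one stage. Proofs are in Appendix B.

### 4.1 Gradientless Descent with Momentum

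The first algorithm maintains two points. By Lemma 6, each iteration either lowers $F(x_t)$ or supplies a good direction in which to move $z_t$.

> **Algorithm 1: GLD-Momentum**
>
> **Input:** point $x$, radius $r$, failure probability $p$, and the parameters (2).
>
> 1. Set $T=\lceil10^9Q\theta\rceil$, $b=\lceil10^6(k+\log(2T/p))\rceil$ and $x_1=z_1=x$.
> 2. For $t=1,\dots,T$:
>    - Set $y_t=\operatorname{Seg}(x_t,z_t)$.
>    - Let $v_t$ be the average of $b$ independent signed samples at $y_t$.
>    - Let $x_{t+1}$ be the best of $x_t$, $y_t$ and $y_t-\rho v_t$.
>    - Set $z_{t+1}=z_t-rv_t/\sqrt T$.
> 3. Return $x_{T+1}$.

**Theorem 9.** *At a level $\Delta\ge\Delta_*$, Algorithm 1 succeeds with probability at least $1-p$ and uses $O\big((k+\log(2Q/p))Q\theta\big)$ comparisons.*

*Consequently, if $\epsilon\ge\Delta_*$, a point with $g\le\epsilon$ can be found with probability at least $1-p$ using*
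$$O\Big((k+\ell)\Big(\sqrt Q\,M+Q\,\frac{\Delta_*^2}{\epsilon^2}\Big)\Big)$$
*comparisons.*

For $\epsilon\ge Q^{1/4}\Delta_*$ this is $O((k+\ell)\sqrt QM)$, which is part 2 of Theorem 1.

### 4.2 Gradientless Descent with Covariance Adaptation

When $Q$ is much larger than $k$, the level $\Delta_*$ is above the optimal threshold. The second algorithm covers the remaining levels.

> **Algorithm 2: GLD-Adapt**
>
> **Input:** point $x$, radius $r$, failure probability $p$, and the parameters (3).
>
> 1. Draw a standard Gaussian matrix $\Gamma\in\mathbb R^{n\times d}$ and set $\pi(v)=x+4r\Gamma v/\sqrt d$.
> 2. Starting from $W=W_0$ and $c=0$, perform $N=\lceil dK^2\Lambda^5\rceil$ adaptive steps (5), using comparisons of $f\circ\pi$.
> 3. Return the best of $x$ and all queried points.

**Theorem 10.** *At a level $\Delta\ge256\,\delta d\Lambda^2$, Algorithm 2 succeeds with probability at least $1-p$ and uses $O(dQ\Lambda^5)$ comparisons.*

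### 4.3 The Combined Algorithm

Run the stages (1), each with failure probability $p/M$. Use Algorithm 1 while $\Delta_i\ge\Delta_*$, and Algorithm 2 afterwards.

**Theorem 11.** *There is an absolute constant $C$ with the following property. For every $(k,Q,\delta)$-objective, if*
$$\epsilon\ge C\delta\min\Big\{\sqrt{(k+\ell)\,\ell\,Q},\ (k+\ell)\,\ell^2\Big\},\tag{6}$$
*then the combined algorithm returns a point with $g\le\epsilon$ with probability at least $1-p$. It uses*
$$O\big((k+\ell)(\sqrt Q\,M+Q\ell^6)\big)$$
*comparisons.*

Like GLD-Search in [GKK+19], the method can be run from a largest and a smallest radius.

**Corollary 12.** *There is an algorithm that receives only $x_0$, $R$, $p$ and $r_{\min}=\sqrt{2\epsilon/\alpha}$ and has the following guarantee. If (6) holds with a larger absolute constant, then with probability at least $1-p$ its current answer satisfies $g\le2\epsilon$ at all times after $\widetilde O(k\sqrt QM+kQ)$ comparisons.*

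## 5 Conclusion

Up to logarithmic factors, comparisons tolerate perturbations as large as exact values do, and both the tolerance and the query count depend only on the latent dimension. The accelerated rate holds down to error $\widetilde O(\delta\sqrt kQ^{3/4})$. Continuing to the optimal threshold costs a single additive term $\widetilde O(kQ)$.

We do not know whether this additive term is necessary. We have also not optimized the constants or logarithmic factors, and the stated parameters are not meant for practical use.

## Appendix A: Proofs of Section 3

### Proof of Lemma 4

For part 1, let $\psi$ equal $1$ on $(-\infty,t-\tau]$ and $0$ on $[t+\tau,\infty)$, and be linear in between. Gaussian integration by parts gives
$$\mathbb E[\psi(Y)D]=\mathbb E\langle\nabla(\psi\circ Y),V\rangle=-\frac1{2\tau}\mathbb E\big[1_{\mathcal E}\langle\nabla Y,V\rangle\big].$$
The two corners of $\psi$ do not matter, because $\nabla Y=0$ almost everywhere on each level set of $Y$. The claim follows from $|\iota-\psi(Y)|\le1_{\mathcal E}$.

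For part 2, partition $\mathcal H$ into $j$ sets, on each of which $Y$ varies by at most $\tau$. Their measures sum to at least $1/2$, so their squares sum to at least $1/(4j)$.

For part 3, Jensen's inequality gives
$$\exp\big(\tfrac14\mathbb E[\|\Pi u\|^2\mid\mathcal E]\big)\le q^{-1}\,\mathbb E\,e^{\|\Pi u\|^2/4}\le2^{j/2}/q.\qquad\blacksquare$$

### Proof of Lemma 5

Put $\omega=\beta\rho^2$, $\zeta=1/(128\sqrt\lambda)$ and $\tau=\sigma\zeta$. By (2),
$$\delta\le\frac1{5000}\sqrt{\frac\theta{Q\lambda(k+\lambda)}}.$$
Together with $1/(2\sqrt Q)\le\theta\le1/2$, this gives
$$\omega=\frac\theta{16},\qquad\rho\le1,\qquad\beta\rho\ge\frac14,\qquad2\delta\le\tau,\qquad2\delta\le\frac\omega2.\tag{7}$$

Let $X=y+\sigma u$ and $Y(u)=g(X)$. Let $\mathcal E=\{|Y(u)-Y(u')|\le\tau\}$ and $q=\Pr[\mathcal E]$.

By the Poincaré inequality, the standard deviation of $Y$ is at most $\sigma(G+\beta\sigma\sqrt k)\le\sigma(G+\beta\rho/3)$. By Chebyshev's inequality, $Y$ lies in an interval of length $\sigma(3G+\beta\rho)$ with probability at least $1/2$. Since $\zeta\le\beta\rho$, this interval is covered by at most $3(G+\beta\rho)/\zeta$ intervals of length $\tau$. Lemma 4(2) yields
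$$\mu:=\frac q\zeta\ge\frac1{12(G+\beta\rho)}.$$
Moreover $G+\beta\rho\le3\beta=6Q$, so $\log(2/q)\le\log(18432\,Q\sqrt\lambda)\le\lambda$.

Define $\bar G=\mathbb E[\nabla g(X)\mid\mathcal E]$ and $\iota=(1-s)/2$, so that $m(y)=-2\mathbb E[\iota u]$. Since $2\delta\le\tau$, we may condition on $u'$ and apply Lemma 4(1) with $t=Y(u')$ and a constant unit field $V=a$. Averaging over $u'$ and using Lemma 4(3) gives
$$|\langle m(y)-\mu\bar G,a\rangle|\le2q\,\mathbb E\big[|\langle u,a\rangle|\bigm|\mathcal E\big]\le4q\sqrt\lambda=\frac\mu{32}.$$
This proves the bound on $\xi$.

Lemma 4(3) also gives $\mathbb E[|X-y|^2\mid\mathcal E]\le\sigma^2(2k+4\lambda)\le\rho^2$. Hence $\|\bar G-\nabla g(y)\|\le\beta\rho$. Finally, convexity and smoothness at $X$ imply
$$\langle\nabla g(X),y-x'\rangle\ge g(y)-g(x')-\tfrac\beta2|X-y|^2.$$
Taking the expectation conditioned on $\mathcal E$ finishes the proof. $\blacksquare$

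### Proof of Lemma 6

We use Lemma 5 at $y$, together with (7). Let $H=\max\{g(y)-g(x),0\}$. We first show
$$\langle\bar G,z-x^*\rangle\ge\frac3{16}+\frac H{2\theta}.\tag{8}$$
Lemma 5 gives $\langle\bar G,y-x^*\rangle\ge1/4-\omega/2$, so it remains to bound $\langle\bar G,z-y\rangle$.

Suppose first that $y=y^{(j)}$ was found by bisection, and put $y^-=y^{(j-1)}$. Since $F(y^-)\le\min\{F(x),F(y)\}$, we have $g(y)-g(y^-)\ge H-2\delta$. Also $z-y=\frac{1-\theta}\theta(y-y^-)$. Therefore
$$\langle\bar G,z-y\rangle\ge\frac{1-\theta}\theta(H-\omega)\ge\frac H{2\theta}-\frac1{16}+\omega,$$
and (8) follows.

Otherwise $y=y^{(J)}$ and $F(y)\le F(x)$. Then $H\le2\delta$, so $H/(2\theta)\le1/64$. We also have $\omega/2\le1/64$ and $|\langle\bar G,z-y\rangle|\le6Q\cdot4e^{-\lambda}\le1/32$. These bounds again give (8).

Now $|\langle\xi,P(z-x^*)\rangle|\le1/16$, so
$$\langle m(y),P(z-x^*)\rangle\ge\mu\Big(\frac18+\frac H{2\theta}\Big)\ge\frac\rho{24\theta}\cdot\frac{H+4\omega}{\rho G+\omega}\ge0.\tag{9}$$

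If $\rho G<48(H+3\omega)$, then (9) is at least $\rho/(1152\,\theta)\ge1/(7000\sqrt{Q\theta})$. This is case (b).

If $\rho G\ge48(H+3\omega)$, then $G\ge144\beta\rho$. Since $\|\xi\|\le\beta\rho$,
$$\langle\nabla g(y),m(y)\rangle\ge\mu G(G-2\beta\rho)\ge G/24.$$
Let $|v-m(y)|\le1/48$. Then $\langle\nabla g(y),v\rangle\ge G/48$. Also $|v|^2\le2$, because $\|m(y)\|\le1$. By smoothness,
$$g(y-\rho v)\le g(x)+H-\rho G/48+\omega\le g(x)-2\omega.$$
Thus $F(y-\rho v)\le F(x)-\omega$, which is case (a). $\blacksquare$

### Proof of Lemma 7

**Setup.** Let $\tau=1/(32B)$, $Y(u)=\log\max\{g(X),1\}$ and $S=\{g(X)\le1\}$.

By (4), $\|\nabla g\|^2\le K^2g$. Hence $Y$ is Lipschitz with constant $K\|W^{-1}\|\le K/(d\sqrt\Lambda)$. Its sublevel sets are convex. If two values of $Y$ differ by more than $\tau$, the corresponding values of $g$ differ by more than $\tau$ in the same direction, so $F$ orders the two points correctly.

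Define
$$\mathcal E=\{|Y(u)-Y(u'')|\le\tau,\ F(X')\le F(X'')\},\qquad q=\Pr[\mathcal E].$$
With probability at least $3/4$, the value $Y(u'')$ lies within $2K/(d\sqrt\Lambda)$ of its mean. With probability at least $3/4$, we have $\Pr[F(X')\le F(X'')\mid u'']\ge1/4$. Apply Lemma 4(2) to the pair $u,u''$ and to the set where both properties hold. This gives
$$q\ge\frac1{16\lceil128K\Lambda^{3/2}\rceil}\ge\frac1{K\Lambda^2}.$$

Let $\mathcal T$ be the event that
$$\|u\|^2,\|u'\|^2\le d\Lambda\qquad\text{and}\qquad|\langle u,Wz+c\rangle|,\ |\langle u',Wz+c\rangle|\le B/2\ \text{ for all targets }z.$$
Since $B=L\sqrt\Lambda$, Gaussian tail bounds give
$$\Pr[\mathcal T^c]\le4de^{-\Lambda/2}+4(d+1)e^{-\Lambda/8}\le e^{-\Lambda/10}.$$
On $\mathcal T$ we have $\|A\|_F\le3\kappa d\Lambda\le1/2$.

**Part (a).** Fix a target $z$ and put $a=Wz+c$. For fixed $u'$, consider the vector field
$$V(u)=\big(1+\operatorname{clip}(\kappa\langle u-u',a\rangle)\big)(a-u),$$
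where $\operatorname{clip}$ truncates to $[-\frac12,\frac12]$. Outside $S$, convexity gives
$$\langle\nabla Y,a-u\rangle=\frac{\langle\nabla g(X),z-X\rangle}{g(X)}\le\frac{g(z)-g(X)}{g(X)}\le-\frac12.$$
On $S$ we have $\nabla Y=0$ almost everywhere. Thus $\langle\nabla Y,V\rangle\le-\frac14\,1_{S^c}$ almost everywhere.

Let $D=\langle u,V\rangle-\operatorname{div}V$. Almost everywhere,
$$|D|\le\tfrac32\big(|\langle u,a\rangle|+\big|\|u\|^2-d\big|\big)+\kappa\big(\|a\|^2+|\langle u,a\rangle|\big).$$
Consequently $\mathbb ED^2\le B^2$, and $|D|\le2B$ on $\mathcal T$. On $\mathcal T$ the truncation is inactive, so
$$\begin{aligned}D&=(1+\kappa\langle u-u',a\rangle)\big(\langle u,a\rangle-\|u\|^2+d\big)-\kappa\langle a,a-u\rangle\\&=\langle a,Aa+w\rangle-\kappa^{-1}\operatorname{tr}A-\langle u,u'\rangle.\end{aligned}\tag{10}$$

The step replaces $a$ by $a-\eta\iota(Aa+w)$. On $\mathcal T$ we have $\|Aa+w\|\le3\sqrt{d\Lambda}$, so $a$ moves by at most $L$. The power series of the logarithm gives
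$$\log\det(I-\eta\iota A)\ge-\eta\iota\operatorname{tr}A-\eta^2\|A\|_F^2.$$
By (10), the change in $\Phi_z$ on $\mathcal T$ is therefore at most
$$-\eta\iota\big(D+\langle u,u'\rangle\big)+9\eta^2d\Lambda.$$
Define
$$\Xi_z=\iota\big(D+\langle u,u'\rangle\big)1_{\mathcal T}+4B\,1_S-9\eta d\Lambda.$$
Then $|\Xi_z|\le8B$, and the claimed bound on the change in $\Phi_z$ holds on $\mathcal T\setminus S$.

It remains to bound the mean. Condition on $u',u''$ and apply Lemma 4(1) to the indicator $1\{F(X)\le F(X'')\}$, with $t=Y(u'')$. Multiply by $1\{F(X')\le F(X'')\}$ and average. This gives
$$\mathbb E[\iota D]\ge\frac{\Pr[\mathcal E\setminus S]}{8\tau}-\mathbb E[1_{\mathcal E}|D|]\ge4B\big(q-\Pr[S]\big)-2Bq-Be^{-\Lambda/20}.$$
Given $u''$, the indicator $\iota$ is the product of the same function evaluated at $u$ and at $u'$. Thus $\mathbb E[\iota\langle u,u'\rangle\mid u'']$ is a squared norm and is nonnegative. By Cauchy–Schwarz, inserting $1_{\mathcal T}$ changes $\mathbb E[\iota(D+\langle u,u'\rangle)]$ by at most $2Be^{-\Lambda/20}$. Hence
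$$\mathbb E\,\Xi_z\ge2Bq-3Be^{-\Lambda/20}-\frac{9d}{K\Lambda}\ge Bq,$$
where the last step uses $Bq\ge d/K$.

**Part (b).** Let $\nu=W^{-\top}v/\|W^{-\top}v\|$ and $Z=1+\langle u,\nu\rangle^2+\langle u',\nu\rangle^2$. Write $(I-\eta\iota A^\top)^{-1}\nu=\nu+\nu'$, so that $\nu'=\eta\iota A^\top(\nu+\nu')$. On $\mathcal T$,
$$\|\nu'\|\le2\eta\|A^\top\nu\|,\qquad\|A\nu\|,\ \|A^\top\nu\|\le3\kappa\sqrt{d\Lambda Z}.$$
The change in $\log\|W^{-\top}v\|$ is then
$$\log\|\nu+\nu'\|\le\langle\nu,\nu'\rangle+\tfrac12\|\nu'\|^2\le\eta\iota\,\nu^\top A\nu+36\eta^2\kappa^2d\Lambda Z\le\eta\kappa\Upsilon_v,$$
where
$$\Upsilon_v=\iota U+\eta Z,\qquad U=\langle u-u',\nu\rangle\langle u,\nu\rangle-1.$$
Since $|U|\le2Z$, we have $|\Upsilon_v|\le3Z$.

Given $u''$, the set $\mathcal C=\{u:Y(u)<Y(u'')-\tau\}$ is convex. Let $\gamma(\mathcal C)$ be its Gaussian measure. By the Brascamp–Lieb inequality,
$$\mathbb E\big[1_{\mathcal C}(u)1_{\mathcal C}(u')\,U\bigm|u''\big]=\gamma(\mathcal C)^2\big(\operatorname{Var}(\langle u,\nu\rangle\mid u\in\mathcal C)-1\big)\le0,$$
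with the expression read as $0$ when $\gamma(\mathcal C)=0$.

The indicators $\iota$ and $1_{\mathcal C}(u)1_{\mathcal C}(u')$ can differ only on $\mathcal E$, or on the event obtained from $\mathcal E$ by exchanging $u$ and $u'$. By Lemma 4(3), $\mathbb E[Z\mid\mathcal E]\le5+8\log(1/q)\le\Lambda$. Hence $\mathbb E[\iota U]\le4\Lambda q$. Since $\mathbb EZ=3$, the bound on $\mathbb E\Upsilon_v$ follows. $\blacksquare$

### Proof of Theorem 8

It suffices to work in $\mathbb R^k$, since further coordinates can be ignored by the objective. It also suffices to treat one value of $\delta$, since function values can be rescaled.

Let $a=\max\{\vartheta^2,3/Q\}\le1/12$, and define the $C^1$ function
$$\phi(t)=\begin{cases}\frac12\max\{1+a-t,0\}^2,&t\ge\frac12,\\[2pt]\frac12(\frac12+a)^2+\frac{1+2a}2(\frac14-t^2),&0\le t\le\frac12.\end{cases}$$
For a unit vector $w$, put
$$g_w(x)=\tfrac{1+a}2\|x\|^2-\phi(\|x-w\|),\qquad g_0(x)=\tfrac{1+a}2\|x\|^2-\phi\big(\sqrt{1+\|x\|^2}\big).$$

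Write $t=\|x-w\|$. Almost everywhere, the Hessian of $g_w$ has eigenvalues $1+a-\phi''(t)$ and $1+a-\phi'(t)/t$. Both lie in $[a,2+3a]$, so the condition number is at most $3+2/a\le Q$. Since $\|\nabla g_w(0)\|=a$, the minimizer has norm at most $1$. Also $g_w(w/2)=-3a/8-a^2/2$.

Let $\mathcal R_w=\{x:|\langle x,w\rangle|\le\vartheta\|x\|\}$. On this set $t^2\ge1-\vartheta^2$, so $t\ge1-a$ and $g_w(x)\ge-2a^2$. Every point of $\mathcal R_w$ therefore has optimality gap at least
$$3a/8-3a^2/2\ge a/4.$$

Next we compare $g_w$ with $g_0$ on $\mathcal R_w$. Put $t_0=\sqrt{1+\|x\|^2}$. If $\|x\|\ge4\sqrt a$, then $t,t_0\ge1+a$ and $g_w(x)=g_0(x)$. Otherwise
$$|t-t_0|\le\frac{2\vartheta\|x\|}{t+t_0}\le5\vartheta\sqrt a,$$
and $|\phi'|\le2a$ between $t$ and $t_0$. Thus $|g_w-g_0|\le\delta:=10a^{3/2}\vartheta$ on $\mathcal R_w$. Take $h=(g_0-g_w)1_{\mathcal R_w}$.

Fix the algorithm's randomness and run it on $g_0$. For $w$ uniform on the sphere, each of its $N$ queries, and its output, lies outside $\mathcal R_w$ with probability at most
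$$2e^{-k\vartheta^2/2}=\frac1{4(N+1)}.$$
With probability at least $3/4$, all of these points lie in $\mathcal R_w$. The run on $g_w+h$ is then identical, and its error is at least $a/4=\delta/(40\vartheta\sqrt a)$. Averaging over the algorithm's randomness gives a fixed $w$ with the stated property. $\blacksquare$

## Appendix B: Proofs of Section 4

### Proof of Theorem 9

Rescale so that $r=\Delta=1$, and write $m_t=m(y_t)$. The sequence $F(x_t)$ is nonincreasing, so $|x_t-x^*|^2\le g(x_t)\le1+2\delta\le2$ throughout. Let $t^*$ be the first $t\le T$ with $|z_t-x^*|>2$ or $g(y_t)<1/4$. Set $t^*=T+1$ if there is none.

**Concentration.** Fix a vector $a$, let $U=s\langle u,a\rangle$, and let $U'$ be an independent copy. Then
$$\mathbb Ee^{U-\mathbb EU}\le\mathbb E\cosh(U-U')\le\mathbb E\cosh(2U)=e^{2\|a\|^2}.$$
Conditioned on the past, we therefore have $\mathbb E\exp\langle v_t-m_t,a\rangle\le\exp(2\|a\|^2/b)$.

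A net in the range of $P$ shows that $|v_t-m_t|\le1/48$ for all $t\le T$, except with probability
$$T\,5^k\exp\big(-b/(8\cdot96^2)\big)\le p/2.$$
The maximal inequality for exponential supermartingales shows that
$$\frac2{\sqrt T}\sum_{i<t}\langle m_i-v_i,P(z_i-x^*)\rangle\le1\qquad\text{for all }t\le t^*,$$
except with probability $e^{-b/128}\le p/2$. Assume that both events hold.

**Progress.** Expand the update of $z_t$ and use $|v_i|^2\le2$. For $t\le t^*$,
$$|z_t-x^*|^2\le4-\frac2{\sqrt T}\sum_{i<t}\langle m_i,P(z_i-x^*)\rangle.\tag{11}$$
By Lemma 6, every summand is nonnegative, so $|z_{t^*}-x^*|\le2$. If $t^*\le T$, it follows that $g(y_{t^*})<1/4$. The output then has $g\le1/4+2\delta\le1/2$, as required.

Suppose instead that $t^*=T+1$. Since $F(x_t)$ can decrease by at most $2$ in total, case (a) of Lemma 6 occurs at most
$$32/\theta\le128Q\theta<T/2$$
times. By (11), case (b) occurs at most
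$$14000\sqrt{TQ\theta}<T/2$$
times. Every iteration falls under one of the two cases, so this is a contradiction.

**Cost.** Each iteration uses $b+O(\log J)=O(k+\log(2Q/p))$ comparisons, which proves the first claim. For the second, run the stages (1), each with failure probability $p/M$. A geometric sum gives
$$\sum_iQ\theta_i\le\frac{\sqrt QM}2+\frac{Q\Delta_*^2}{3\epsilon^2}.\qquad\blacksquare$$

### Proof of Theorem 10

**Embedding.** Rescale function values so that $\Delta=4$. With probability at least $1-2e^{-d/32}\ge1-p/2$, the map $4rP\Gamma/\sqrt d$ is onto the range of $P$ and its nonzero singular values lie in $[2r,6r]$.

On this event $g\circ\pi$ vanishes at some $v^*$ with $\|v^*\|\le1/2$. Its smoothness constant is at most $36\beta r^2=288Q=K^2/2$. The hypothesis on $\Delta$ gives $\delta\le1/(64B)$. So (4) holds for $g\circ\pi$ and $F\circ\pi$, which we again call $g$ and $F$.

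It suffices to show that some queried point has $g\le1$. The output then has $g\le1+2\delta\le\Delta/2$.

**Concentration.** Apply Lemma 7 at every step until the first irregular state, and index its quantities by the step number. All sums below are stopped at that state. Fix a $\frac12$-net of the unit sphere of $\mathbb R^d$, and note that $N\eta^2\le2d\Lambda$. Consider three events.

1. Every $\mathcal T_i$ occurs. This fails with probability at most $Ne^{-\Lambda/10}$.

2. For every target $z$ and every $t$,
$$\eta\sum_{i\le t}\Xi_{z,i}\ge\eta B\sum_{i\le t}q_i-\frac{L^2}{32}.$$
Since $L^4/(N\eta^2B^2)\ge d\Lambda/2$, Azuma's inequality bounds the failure probability by $(d+1)e^{-\Omega(d\Lambda)}$.

3. For every $v$ in the net and every $t$,
$$\eta\kappa\sum_{i\le t}\Upsilon_{v,i}\le\eta\kappa\sum_{i\le t}(4\Lambda q_i+3\eta)+\frac12.$$
The variables $\Upsilon_{v,i}$ are conditionally subexponential with an absolute constant. Bernstein's inequality bounds the failure probability by
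$$5^d\exp\Big(-\Omega\Big(\min\Big\{\frac{B^2}{N\eta^2},\frac B\eta\Big\}\Big)\Big)\le5^de^{-\Omega(d\Lambda^3)}.$$

The implied constants do not depend on $C_0$. For large $C_0$, all three events therefore hold with probability at least $1-p/2$. Assume that they do, and suppose for contradiction that every queried point has $g>1$.

**Regularity persists.** The initial state is regular, and initially $\Phi_z\le L^2/32$ for every target. Suppose the first $t$ steps start from regular states. After step $t$, Lemma 7(a) and events 1 and 2 give, for every target,
$$\|Wz+c\|\le2L,\qquad\Phi_z\le\frac{L^2}{16}-\eta B\sum_{i\le t}q_i.$$
Subtracting the images of $v^*+e_j/K$ and $v^*$ gives $\|We_j\|\le4KL$ for every $j$. By Hadamard's inequality,
$$\kappa^{-1}\log|\det(WW_0^{-1})|\le2Bd\log(16K)\le L^2/16.$$
Consequently, for every target,
$$\frac12\|Wz+c\|^2+\eta B\sum_{i\le t}q_i\le\frac{L^2}8.\tag{12}$$
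In particular, $\|Wz+c\|\le L$.

By Lemma 7(b), event 3 and (12), the total increase of $\log\|W^{-\top}v\|$ for a net vector $v$ is at most
$$\frac{4\Lambda\kappa L^2}{8B}+3\kappa N\eta^2+\frac12\le\frac14+\frac3\Lambda+\frac12\le1.$$
Passing from the net to the sphere costs a factor of two, so $\|W^{-1}\|\le8e/L\le\Lambda/L$. The new state is regular.

By induction, (12) holds for $t=N$. But
$$\eta B\sum_{i\le N}q_i\ge\frac{\eta BN}{K\Lambda^2}\ge d^2\Lambda^3=L^2,$$
which contradicts (12). Hence some queried point has $g\le1$.

Each step uses $O(1)$ comparisons, including those that maintain the best point. The total is $O(N)=O(dQ\Lambda^5)$. $\blacksquare$

### Proof of Theorem 11

With failure probability $p/M$ per stage, we have $\lambda=O(\ell)$, $d=O(k+\ell)$ and $\Lambda=O(\ell)$. By the geometric sum in the proof of Theorem 9, the stages with $\Delta_i\ge\Delta_*$ together use $O((k+\ell)(\sqrt QM+Q))$ comparisons.

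Take $C$ sufficiently large. If the first term attains the minimum in (6), then $\epsilon\ge\Delta_*$ and there are no other stages. Otherwise (6) implies both
$$\epsilon\ge256\,\delta d\Lambda^2\qquad\text{and}\qquad\Delta_*/\epsilon\le\sqrt Q.$$
At most $1+\log_2Q=O(\ell)$ stages remain. Theorem 10 applies to each of them, at cost $O((k+\ell)Q\ell^5)$. A union bound over all stages finishes the proof. $\blacksquare$

### Proof of Corollary 12

Apart from $x_0,R,p$ and $r_{\min}$, the combined algorithm depends only on $k$, $Q$ and an upper bound for $\delta/\epsilon$.

For each pair of integers $i,j\ge0$, run a copy with guesses $k'=2^i$ and $Q'=2^j$, and with the largest ratio $\delta/\epsilon$ that (6) allows for these guesses. Omit guesses for which the schedule (1) is empty. Interleave the copies so that copy $(i,j)$ receives a share of the comparisons proportional to $(i+1)^{-2}(j+1)^{-2}$. Maintain the best output produced so far.

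Consider the copy with $k\le k'<2k$ and $Q\le Q'<2Q$. Its assumptions are valid with smoothness constant $\alpha Q'$. Its values of $M$ and $\ell$ are within constant factors of the true ones. Its bound on $\delta/\epsilon$ is therefore also valid once the constant in (6) is enlarged.

By Theorem 11, this copy returns a point with $g\le\epsilon$ with probability at least $1-p$. Interleaving slows it by a factor $O(\ell^4)$. From then on, the best output has $g\le\epsilon+2\delta\le2\epsilon$. $\blacksquare$
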